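\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A self-normalized Hanson--Wright inequality for martingales\\ with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a self-normalized inequality for $p$ regressors that are arbitrary affine functions
of the noise. The noise is a sequence of conditionally sub-Gaussian martingale differences
with conditional variances bounded below, and the sample size is fixed. After centering by
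an explicit truncated trace, the self-normalized sum is at most $C\sqrt{p+u}$ in all
directions simultaneously, with probability $1-e^{-u}$. This is the order of a deterministic
design. There is no regularizer or logarithmic factor, and no assumption of stability or
time invariance. For deterministic conditional variances, we deduce the worst-case size of
the uncentered statistic over added deterministic regressors, up to constant factors in
its value and in the number of regressors. Applications are given to linear regressions and
to autoregressive processes with constant or time-varying coefficients. The proof is a
method of mixtures on a complex manifold.
\end{abstract}

\section{Introduction}
Let $(\ve_t,\F_t)_{t=1,\dots,n}$ be real martingale differences, with conditional variances
$\sigma_t^2=\E(\ve_t^2|\F_{t-1})$. Our standing assumption is that, for a constant
$\kappa\in(0,1]$ and all $t$,
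\begin{equation}\label{A}
\E(e^{\lambda\ve_t}|\F_{t-1})\le e^{\lambda^2/2}\ \text{ for all }\lambda\in\R,
\qquad \sigma_t^2\ge\kappa .
\end{equation}
In particular $\sigma_t^2\le1$. For random vectors $\phi_1,\dots,\phi_n$ in $\R^p$, put
\begin{equation}
S=\sum_{t=1}^n\phi_t\ve_t,\qquad V=\sum_{t=1}^n\phi_t\phi_t^T,\qquad
Q=\sup_{v\in\R^p}\frac{(v^TS)^2}{v^TVv},
\end{equation}
with $0/0=0$. Thus $Q=S^TV^{-1}S$ when $V$ is invertible. In a linear regression on $(\phi_t)$
with errors $(\ve_t)$, it is the squared error of least squares in the norm defined by $V$.

For $p=1$, bounded i.i.d.\ noise and regressors independent of the noise, Fan, Grama and Liu
\cite[Section 3]{FGL} obtained a Gaussian tail bound for $\sqrt Q$ that does not depend on the
law of the regressors. In an autoregression the noise feeds back into the regressors. There
their bounds concern events such as $\{S\ge x,\ V\le w\}$, with $w$ fixed in advance; see also
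Bercu and Touati \cite{BT}. We ask what becomes of the design-free bound under feedback.

The standard substitute comes from the method of mixtures of de la Pe\~na, Klass and Lai
\cite{DKL}. We quote it in the form of Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{APS}.

\medskip
\noindent\textbf{Theorem A.} If $(\phi_t)$ is predictable and $V_0$ is a deterministic
positive definite matrix, then with probability at least $1-e^{-u}$,
\[
S^T(V+V_0)^{-1}S\le\log\det(I+V_0^{-1}V)+2u .
\]

For general predictable regressors some extra term is unavoidable, by the law of the iterated
logarithm. See Chen et al.\ \cite{CQRZ} for a recent study of bounds without $V_0$.
Determinants of this kind enter the finite-sample analyses of unit-root systems by Simchowitz
et al.\ \cite{SMTJR} and Sarkar and Rakhlin \cite{SR}, where they depend on $n$ and on the
conditioning of the system. We refer to \cite{TZMP,ZT} for further work on system identification.
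For asymptotic results at and near unit roots, see Chan and Wei \cite{CW}, Mikusheva \cite{Mi}
and Holberg and Ditlevsen \cite{HD}.

We treat all linear feedback at once. Write $\ve=(\ve_1,\dots,\ve_n)^T$ and
$\Sigma=\mathrm{diag}(\sigma_t^2)$. Call the design \emph{affine} if
\begin{equation}\label{aff}
(v^T\phi_t)_{t=1,\dots,n}=\mu_v+M_v\ve,\qquad v\in\R^p,
\end{equation}
for a deterministic linear map $v\mapsto(\mu_v,M_v)\in\R^n\times\R^{n\times n}$. Call it
\emph{causal} if, moreover, every $M_v$ is strictly lower triangular. This covers
autoregressions with any roots, long memory, time-varying coefficients and deterministic trends.

Let $M_{>k}$ be the matrix $M$ with its $k$ largest singular values replaced by zero.
Theorem \ref{main} shows that, for any affine design and any integer $k\ge C_0(p+u)$, with
probability at least $1-e^{-u}$,
\begin{equation}\label{intro}
\big|v^TS-\tr\big(\Sigma\,(M_v)_{>k}\big)\big|\le 14\sqrt{k/\kappa}\ \sqrt{v^TVv}
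\qquad\text{for all }v\in\R^p .
\end{equation}
Here $C_0$ depends only on $\kappa$. So linear feedback produces an explicit bias, and what
remains has the same order as for a deterministic design.

The truncation is essential. For a causal design the usual centering $\tr(\Sigma M_v)$
is zero, and yet $Q$ can be of order $n$ with $p=2$ (Theorem \ref{lower}). Inequality
(\ref{intro}) is a self-normalized form of the Hanson--Wright inequality \cite{HW} that is
uniform over a linear space of matrices. The uniform bounds of \cite{KMR,Ad} concern bounded
sets of matrices and have deterministic normalizations. That feedback biases least squares through
a trace was shown by Mikusheva and S\o lvsten \cite{MS}, in an asymptotic setting with many regressors.

Theorem \ref{char} bounds $Q$ through a single functional of the matrices $M_v$. It also shows,
for deterministic variances, that this bound is attained for \emph{every} feedback
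structure after suitable deterministic regressors are added. For a non-explosive autoregression
of order $d$ with $p\ge d$ regressors in all, we get $Q\le Cd(p+u)$ for every $n$, and the
product $dp$ is attained. For one first-order autoregressive regressor whose coefficient varies
deterministically in $[-1,1]$, together with $p-1$ deterministic regressors, we get $Q\le C(p+u)$.

Section \ref{s2} states the general results and Section \ref{s3} the applications.
Sections \ref{s4}--\ref{s6} contain the proofs.

\section{Main results}\label{s2}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ for the Euclidean, operator and
Hilbert--Schmidt norms. The letters $c,C,C_0$ denote positive constants that depend only on
$\kappa$; the values of $c$ and $C$ may change. If $M=\sum_is_ia_ib_i^T$ is a singular value
decomposition with $s_1\ge s_2\ge\cdots$, then $M_{>k}=\sum_{i>k}s_ia_ib_i^T$. Ties may be
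broken arbitrarily.

\begin{theorem}\label{main}
Assume (\ref{A}) and (\ref{aff}). Let $u>0$ and let $k\ge C_0(p+u)$ be an integer. With
probability at least $1-e^{-u}$, simultaneously for all $v\in\R^p$,
\begin{align}
\|(M_v)_{>k}\|_2&\le 3\,\kappa^{-1/2}\sqrt{v^TVv},\label{m1}\\
\big|v^TS-\tr\big(\Sigma\,(M_v)_{>k}\big)\big|&\le 14\sqrt{k/\kappa}\ \sqrt{v^TVv}.\label{m2}
\end{align}
\end{theorem}

Causality is not required, $\Sigma$ may be random, and $V$ may be singular. The order
$\sqrt{p+u}$ is optimal, since $Q$ has the law $\chi^2_p$ for standard normal noise and a
deterministic design of full rank. On the event of the theorem, $\sqrt Q$ is determined up
to an error of that order:
\begin{equation}
\bigg|\sqrt Q-\sup_{v}\frac{|\tr(\Sigma\,(M_v)_{>k})|}{\sqrt{v^TVv}}\bigg|\le14\sqrt{k/\kappa}.
\end{equation}

To eliminate $V$, define
\[
\beta_k=\sup_{v,\,\Pi}\frac{|\tr(\Sigma\,\Pi M_v)|}{\|\Pi M_v\|_2},
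\]
where $\Pi$ runs over the orthogonal projections of $\R^n$ with $\dim\ker\Pi\le k$.
Adding deterministic regressors does not change $\beta_k$.

\begin{theorem}\label{char}
Assume (\ref{A}) and (\ref{aff}).

\emph{(i)} If $k\ge C_0(p+u)$, then with probability at least $1-e^{-u}$,
\[
\sqrt{\kappa Q}\le14\sqrt k+3\beta_k .
\]

\emph{(ii)} If $\Sigma$ is deterministic and $C\le k<n$, one can add $k+1$ deterministic
regressors so that the statistic $Q'$ of the enlarged design satisfies
\[
\PP\big(Q'\ge c(k+\beta_k^2)\big)\ge\tfrac12 .
\]
\end{theorem}

For example, take any family of affine designs with bounded $p$, a common $\kappa$ and
deterministic variances. The statistic is bounded in probability, uniformly over the family
and over every fixed number of added deterministic regressors, if and only if each $\beta_k$
is bounded over the family. (For $k\ge n$, note that $\beta_k\le\sqrt n$.)

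For causal designs, $\beta_k$ can be estimated from singular values alone. For a real or
complex matrix $M$, put
\[
\psi(M)=\sum_i\frac{s_i^2}{1+s_i^2},\qquad \ell(M)=\sum_i\log(1+s_i^2)=\log\det(I+MM^*),
\]
and set $\Lambda_k=\sup\{\ell(M_v):\ v\in\R^p,\ \psi(M_v)\le k\}$.

\begin{corollary}\label{cor}
Assume (\ref{A}) and let the design be causal. Then $\beta_k^2\le\max(4k,2\Lambda_{2k})$.
Hence, for $k\ge C_0(p+u)$,
\[
\PP\big(Q>C(k+\Lambda_{2k})\big)\le e^{-u}.
\]
\end{corollary}

Unlike the determinant in Theorem A, $\Lambda_k$ is deterministic and involves no regularizer.
It does not depend on initial values or trends.

\section{Applications to statistical estimation}\label{s3}

\textbf{1. Linear regression models.} Let $Y_t=\theta^T\phi_t+\ve_t$, and let $\hat\theta$ be
any least-squares estimator. Then
\[
S=V(\hat\theta-\theta),\qquad Q=(\hat\theta-\theta)^TV(\hat\theta-\theta).
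\]
Suppose that the design is affine, that $\Sigma$ is known, and that $M_v=M_v^\theta$ is a known
function of $\theta$. The last condition holds for autoregressions with deterministic initial
values and covariates. For $k\ge C_0(p+u)$, Theorem \ref{main} shows that the set
\[
\Big\{\vartheta:\ \big|v^TV(\hat\theta-\vartheta)-\tr\big(\Sigma\,(M^\vartheta_v)_{>k}\big)\big|
\le14\sqrt{k/\kappa}\,\sqrt{v^TVv}\ \text{ for all }v\Big\}
\]
contains $\theta$ with probability at least $1-e^{-u}$. This holds for every $n$ and every
mixture of stable, unit and explosive roots. We have not tried to optimize the constants.

In the rest of this section we allow several noises. Let $\xi_1,\dots,\xi_n\in\R^m$ be such that
their $nm$ coordinates, listed in order of time, satisfy (\ref{A}). For a fixed unit vector $e\in\R^m$,
consider
\begin{equation}\label{reg}
Y_t=\theta^T\phi_t+e^T\xi_t,\qquad Q=(\hat\theta-\theta)^TV(\hat\theta-\theta).
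\end{equation}

\medskip
\noindent\textbf{2. Autoregressive processes.} Suppose that $\phi_t-\zeta_t$ is deterministic, where
\begin{equation}\label{arma}
\zeta_t+\sum_{j=1}^da_j\zeta_{t-j}=\sum_{j=1}^dB_j\xi_{t-j},
\qquad \zeta_t=0,\ \xi_t=0\ \text{ for }t\le0 .
\end{equation}
Here $d\ge1$, and $a_j\in\R$ and $B_j\in\R^{p\times m}$ are deterministic. Write
\[
a(z)=1+\sum_{j=1}^da_jz^j=\prod_{j=1}^d(1-\lambda_jz),\qquad h=\sum_{j=1}^d\log^+|\lambda_j| .
\]
This includes autoregressions of order $d$. It also includes $\phi_t=(X_{t-1},Z_t)$, where
$X_t=AX_{t-1}+B\xi_t+b_t$ in $\R^d$ and $X_0,b_t,Z_t$ are deterministic; then $a(z)=\det(I-zA)$.

\begin{theorem}\label{ar}
Under (\ref{reg}) and (\ref{arma}), for all $n\ge1$ and $u>0$,
\[
\PP\Big(Q>C\big(d\,(p+d+u)+nh\big)\Big)\le e^{-u}.
\]
\end{theorem}

If all $|\lambda_j|\le1$, then $h=0$. The bound is then independent of $n$, of $m$ and of all
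coefficients, whatever the multiplicities of the unit roots. Neither $dp$ nor $nh$ can be
dropped, as the following deterministic inequalities show.

\begin{theorem}\label{lower}
Let $\ve\in\R^n$ be arbitrary. Let $L$ be the lag operator, with zero initial values.

\emph{(i)} Let $d\ge3$ be odd, $s\ge1$ an integer, $n>\max(d,2s)$ and $(1-L)^dX_t=\ve_t$.
Take the $p=2d+2s-1$ regressors
\[
X_{t-1},\dots,X_{t-d},\qquad 1,t,\dots,t^d,\qquad
\cos\frac{2\pi jt}n,\ \sin\frac{2\pi jt}n\quad(1\le j<s).
\]
Then $Q\ge(1-e^{-2\pi(d-1)s/n})\,|\ve|^2$.

\emph{(ii)} Let $X_t=\lambda X_{t-1}+\ve_t$ with $\lambda>1$, and take the regressors
$X_{t-1}$ and $\lambda^t$. Then $Q\ge(1-\lambda^{-2})\,|\ve|^2$.
\end{theorem}

Under (\ref{A}), Lemma \ref{hw} gives $|\ve|^2\ge\kappa n/2$ with probability at least
$1-e^{-cn}$. On this event, (i) gives $Q\ge c\,dp$ whenever $s\ge d$ and $n\ge ds$. Thus the
statistic of a single non-explosive equation can be of the order of the \emph{square} of the
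number of parameters, however large the sample. Part (ii) gives $Q\ge c\,nh$ for $h\le1$. It
is a form of the inconsistency caused by common explosive roots, studied by Phillips and Magdalinos \cite{PM}.

\medskip
\noindent\textbf{3. Time-varying coefficients.} The next result allows any number of switches
between stationary and unit-root regimes.

\begin{theorem}\label{tv}
In (\ref{reg}), let $\phi_t=(X_{t-1},Z_t)$ and $X_t=a_tX_{t-1}+f^T\xi_t+b_t$. Suppose that
$X_0,b_t\in\R$, $a_t\in[-1,1]$, $f\in\R^m$ and $Z_t\in\R^{p-1}$ are deterministic. Then, for
all $n\ge1$ and $u>0$,
\[
\PP\big(Q>C(p+u)\big)\le e^{-u}.
\]
\end{theorem}

In particular, consider the model $X_t=\theta X_{t-1}+\ve_t$ of \cite{FGL} under (\ref{A}),
with $|\theta|\le1$ and deterministic $X_0$. Then
\[
\PP\Big(|\hat\theta-\theta|\,\big(\textstyle\sum_{t=1}^nX_{t-1}^2\big)^{1/2}>x\Big)\le e^{1-x^2/C},
\qquad x>0 .
\]

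\section{Proof of Theorem \ref{main}}\label{s4}
We begin with the Hanson--Wright inequality for one matrix. Its proof for martingale differences
uses the chain rule for relative entropy, in the manner of Marton \cite{Ma}.

\begin{lemma}\label{hw}
Assume the first condition in (\ref{A}). There is an absolute constant $C_1$ such that, for
every deterministic real matrix $R$ with $\|R\|\le1/32$,
\[
\E\exp\{\ve^TR\ve-\tr(\Sigma R)\}\le\exp\{C_1\|R\|_2^2\}.
\]
\end{lemma}

\begin{proof}
We may assume that $R$ is symmetric. Put $U=\ve^TR\ve-\tr(\Sigma R)$. Fix $K>0$, and let
$\widetilde\PP$ have density proportional to $e^{\min(U,K)}$. Let $H$ be its relative entropy
with respect to $\PP$, let $(D_t)$ be its density process, and put
$H_t=\widetilde\E(\log(D_t/D_{t-1})|\F_{t-1})$. Then
\[
\sum_t\widetilde\E H_t\le H,\qquad \log\E e^{\min(U,K)}\le\widetilde\E U-H .
\]
Sub-Gaussianity gives $\E(e^{s(\ve_t^2-\sigma_t^2)}|\F_{t-1})\le e^{C_2s^2}$ for $|s|\le1/4$, with
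$C_2$ absolute. Put $a_t=\widetilde\E(\ve_t|\F_{t-1})$ and $m_t=\widetilde\E(\ve_t^2|\F_{t-1})$.
The conditional entropy inequality yields
\begin{equation}\label{ent}
a_t^2\le2H_t,\qquad s(m_t-\sigma_t^2)\le H_t+C_2s^2\quad(|s|\le1/4).
\end{equation}
Let $\tilde\ve=\ve-a$ and $B=R+8R^2$, so that $\|B\|\le1/16$ and $\|B\|_2^2\le2\|R\|_2^2$. Since
$2a^TR\tilde\ve\le|a|^2/8+8|R\tilde\ve|^2$, we have
$\ve^TR\ve\le\tilde\ve^TB\tilde\ve+\frac5{32}|a|^2$. The $\tilde\ve_t$ are martingale
differences under $\widetilde\PP$, with conditional variances $m_t-a_t^2$. Therefore
\[
\widetilde\E U\le\sum_t\widetilde\E\Big(B_{tt}(m_t-\sigma_t^2)+8(R^2)_{tt}+\tfrac7{32}a_t^2\Big)
\le\big(\tfrac14+\tfrac7{16}\big)H+(8C_2+8)\|R\|_2^2,
\]
by (\ref{ent}) with $s=4B_{tt}$. Subtract $H$ and let $K\to\infty$.
\end{proof}

The next lemma is deterministic and is the main step. It bounds a supremum over a linear
space of matrices by a mixture, at a cost that is only exponential in the dimension. For a linear map
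$z\mapsto M_z$ from $\C^p$ to $\C^{n\times n}$, let
\[
G_z=\{(x,M_zx):x\in\C^n\}\subset\C^{2n},\qquad W_z=(I+M_zM_z^*)^{-1},\qquad\psi_z=\psi(M_z).
\]
The orthogonal projection $P_z$ onto the graph $G_z$ satisfies
\begin{equation}\label{proj}
I-P_z=\begin{pmatrix}M_z^*W_zM_z&-M_z^*W_z\\-W_zM_z&W_z\end{pmatrix},
\qquad \tr(M_z^*W_zM_z)=\tr(I-W_z)=\psi_z .
\end{equation}

\begin{lemma}\label{mix}
Let $\delta>0$ and $0<\tau\le1/2$. There are a probability measure $\nu$ on $\C^p$ and a
continuous family of Hermitian matrices $0\preceq K_z\preceq I$ with $\tr K_z\le p$ such that, for
all $\xi\in\C^{2n}$ and $z_0\in\C^p$,
\[
e^{-\dist^2(\xi,G_{z_0})-\delta|z_0|^2}\le\Big(\frac6\tau\Big)^{2p}
\int\exp\big\{-\dist^2(\xi,G_z)+\tau\psi_z+\tau\,\xi^*K_z\xi\big\}\,\nu(dz).
\]
\end{lemma}

\begin{proof}
Let $\gamma$ have density $\pi^{-2n}e^{-|\gamma|^2}$ on $\C^{2n}$. Given $\xi$, write
$P_z\xi=(x,M_zx)$, and let $T_z(\xi)$ be the $n\times p$ matrix of the map
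$w\mapsto W_z^{1/2}M_wx$. It is complex linear in $\xi$. Define
\[
g_z=\delta I+\E\,T_z(\gamma)^*T_z(\gamma),\qquad
f_z(\xi)=\det\big(g_z+T_z(\xi)^*T_z(\xi)\big).
\]
The first component of $P_z\gamma$ has covariance $(I+M_z^*M_z)^{-1}$. Hence
\[
w^*g_zw=\delta|w|^2+\tr\big((I+M_z^*M_z)^{-1}M_w^*W_zM_w\big).
\]
Direct differentiation shows that this is the complex Hessian form of $\delta|z|^2+\ell(M_z)$.

We shall use the following identity twice. For $g\succ0$ and $\eta=(x,M_zx)$, the Hermitian form
$(w,y)\mapsto w^*gw+|y|^2+|M_zy+M_wx|^2$ on $\C^p\times\C^n$ has determinant
\begin{equation}\label{schur}
\det(I+M_z^*M_z)\,\det\big(g+T_z(\eta)^*T_z(\eta)\big).
\end{equation}
This follows by taking the Schur complement of the $y$-block. Note also that
$\det(I+M_z^*M_z)\,dx$ is Lebesgue measure on $G_z$.

\emph{Step 1: a lower bound for the volume.} The set
$Y=\{(\sqrt\delta\,z,x,M_zx)\}\subset\C^{p+2n}$ is a closed complex submanifold of dimension
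$D=p+n$, and hence a minimal submanifold. The mean value inequality for minimal
submanifolds \cite[Chapter 1]{CM} states that, for $y_0\in Y$, $r>0$ and every nonnegative
subharmonic function $\varphi$ on $Y$,
\[
\int_{Y\cap B(y_0,r)}\varphi\ \ge\ \varphi(y_0)\,\frac{\pi^Dr^{2D}}{D!}.
\]
For any point $b$ of the ambient space, $\varphi(y)=e^{|y-y_0|^2-|y-b|^2}$ is the exponential of
a real affine function. It is therefore subharmonic on $Y$. Integration against $e^{-r^2}d(r^2)$ gives
\[
\int_Ye^{-|y-b|^2}\ge\pi^De^{-|y_0-b|^2}.
\]
Take $b=(0,\xi)$ and $y_0=(\sqrt\delta z_0,P_{z_0}\xi)$. The volume density of $Y$ is
(\ref{schur}) with $g=\delta I\preceq g_z$. Integrating first over $G_z$, we obtain
\begin{equation}\label{st1}
e^{-\dist^2(\xi,G_{z_0})-\delta|z_0|^2}
\le\pi^{-p}\int e^{-\dist^2(\xi,G_z)-\delta|z|^2}\,\E f_z(\xi+\gamma)\,dz .
\end{equation}

\emph{Step 2: removing $\xi$ from the Jacobian.} By the Cauchy--Binet formula, $f_z$ is a sum of
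squared moduli of holomorphic polynomials. Every such polynomial $P$ satisfies
$P(\xi)=\E(P(\gamma)e^{\gamma^*\xi})$. The Cauchy--Schwarz inequality gives the first of the bounds
\begin{equation}\label{fock}
f_z(\xi)\le e^{|\xi|^2}\,\E f_z(\gamma),\qquad f_z(\xi)\le t^{-p}f_z(\sqrt t\,\xi)\quad(0<t\le1).
\end{equation}
The second is clear from the definition.

Define $\widetilde K_z\succeq0$ by $\xi^*\widetilde K_z\xi=\tr(g_z^{-1}T_z(\xi)^*T_z(\xi))$.
Then $\tr\widetilde K_z\le p$. Let $K_z=\min(\widetilde K_z,1)$ in the sense of functional
calculus. Write $\xi=\xi'+\xi''$, where $\xi'$ is the projection of $\xi$ onto the eigenspaces of
$\widetilde K_z$ with eigenvalue greater than $1$. We have
\[
T_z(\xi)^*T_z(\xi)\preceq2T_z(\xi')^*T_z(\xi')+2T_z(\xi'')^*T_z(\xi''),
\]
and $\det(A+B)\le\det(A)\,e^{\tr(g_z^{-1}B)}$ whenever $A\succeq g_z$ and $B\succeq0$. Hence
\[
f_z(\xi)\le f_z(\sqrt2\,\xi')\,e^{2\xi''^*\widetilde K_z\xi''}\le e^{2\xi^*K_z\xi}\,\E f_z(\gamma).
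\]
Combine this with the second bound in (\ref{fock}) for $t=\tau/4$. Since
$\E e^{\tau\gamma^*K_z\gamma}=\det(I-\tau K_z)^{-1}\le e^p$, we get
\begin{equation}\label{st2}
\E f_z(\xi+\gamma)\le(4e/\tau)^p\,e^{\tau\xi^*K_z\xi}\,\E f_z(\gamma).
\end{equation}

\emph{Step 3: the total mass.} Put $q=\tau/2$. For $\zeta=(z,x)\in\C^D$, let
\[
F(\zeta)=\delta|z|^2+\ell(M_z)+|x|^2+|M_zx|^2,\qquad H_{ij}=\partial_i\bar\partial_jF .
\]
Then $\det H$ equals (\ref{schur}) with $g=g_z$. Let $q_i=q$ for the coordinates of $z$ and
$q_i=1$ for those of $x$, and set
\[
\Psi=\sum_iq_i\zeta_i\partial_iF=q\big(\delta|z|^2+\psi_z+|M_zx|^2\big)+|x|^2+|M_zx|^2 .
\]
We claim that
\begin{equation}\label{DH}
\int_{\C^D}e^{-\Psi}\det H=\pi^Dq^{-p}.
\end{equation}
This is a case of the Duistermaat--Heckman formula \cite{DH}. Since the space is not compact,
we give a direct proof.

The cofactors $H^{ij}$ of $H$ satisfy Piola's identity $\sum_j\bar\partial_jH^{ij}=0$.
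Also $\bar\partial_j\Psi=\sum_lq_l\zeta_lH_{lj}$, so that
$\sum_jH^{ij}\bar\partial_j\Psi=q_i\zeta_i\det H$. Let $\chi$ be smooth with compact support in $\R$.
As $\Psi\ge q\delta|z|^2+|x|^2$, we may integrate by parts:
\[
D\int\chi(\Psi)\det H=\int\chi(\Psi)\sum_{i,j}H^{ij}\bar\partial_j\partial_iF
=-\int\Psi\chi'(\Psi)\det H .
\]
Applied to $\chi(\lambda\,\cdot)$, this shows that $\lambda^D\int\chi(\lambda\Psi)\det H$ does not
depend on $\lambda>0$. Near the origin $\Psi=q\,z^*g_0z+|x|^2+O(|\zeta|^4)$, and
$\det H(0)=\det g_0$. So the limit as $\lambda\to\infty$ is $q^{-p}\int\chi(|\zeta|^2)\,d\zeta$.
Letting nonnegative $\chi$ increase to $e^{-s}$ on $[0,\infty)$ proves (\ref{DH}).

Integrating first over $G_z$ in (\ref{DH}) gives
\[
\pi^{-p}\int e^{-q\delta|z|^2-q\psi_z}\,\E\big(e^{-q\gamma^*B_z\gamma}f_z(\gamma)\big)\,dz=q^{-p},
\qquad B_z=P_z(I-P_0)P_z .
\]
Here $0\preceq B_z\preceq I$ and $\tr B_z=\psi_z$. The expectation equals
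$\det(I+qB_z)^{-1}\E f_z(\gamma')$, where $\gamma'$ is a circular Gaussian vector with covariance
$(I+qB_z)^{-1}\succeq I/(1+q)$. Adding an independent centered circular Gaussian vector can only
increase the mean of $f_z$, since it preserves the mean of each holomorphic polynomial. With
(\ref{fock}), this gives
\[
\E f_z(\gamma')\ge\E f_z\big(\gamma/\sqrt{1+q}\big)\ge(1+q)^{-p}\,\E f_z(\gamma).
\]
Since $\det(I+qB_z)\le e^{q\psi_z}$, we conclude that
\begin{equation}\label{st3}
\pi^{-p}\int e^{-\delta|z|^2-\tau\psi_z}\,\E f_z(\gamma)\,dz\le(1+1/q)^p\le(3/\tau)^p .
\end{equation}
Let $\nu$ have density proportional to the integrand in (\ref{st3}). The lemma follows from
(\ref{st1}), (\ref{st2}), (\ref{st3}) and $12e<36$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{main}.} Assume first that $\mu_v=0$ for all $v$. Extend $M_v$
complex linearly to $\C^p$, and put $\Delta_z=P_0-P_z$. Then
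$\xi^*\Delta_z\xi=\dist^2(\xi,G_z)-\dist^2(\xi,G_0)$. By (\ref{proj}),
\[
\|\Delta_z\|\le1,\qquad\|\Delta_z\|_2^2=2\psi_z,\qquad\tr\Delta_z=0,\qquad\tr(\Delta_zP_0)=\psi_z .
\]
Fix $a=\pm\sqrt\kappa/2$ and $\eta=\kappa/4$. Let $Jx=(x,ax)$, $\xi=J\ve$ and
$\Gamma=J\Sigma J^T\preceq2I$. Given $\F_n$, let $\xi'$ be a centered real Gaussian vector with
covariance $\Gamma'=2I-\Gamma+\eta P_0\preceq3I$. Set
\[
Z(z)=\tr(\Delta_z\Gamma)-\xi^*\Delta_z\xi,\qquad Z'(z)=\tr(\Delta_z\Gamma')-\xi'^*\Delta_z\xi' .
\]
The auxiliary vector $\xi'$ is chosen so that the traces cancel:
\[
-\xi^*\Delta_z\xi-\xi'^*\Delta_z\xi'=Z(z)+Z'(z)-\eta\psi_z .
\]
Apply Lemma \ref{mix} to the matrices $M_z\oplus M_z$, whose graphs we identify with $G_z\times G_z$,
and to the vector $\sqrt\lambda\,\Xi$, where $\Xi=(\xi,\xi')$. After multiplication by
$e^{\lambda\dist^2(\Xi,G_0\times G_0)}$, we get, for all $z_0$,
\begin{equation}\label{mixed}
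e^{\lambda(Z(z_0)+Z'(z_0)-\eta\psi_{z_0})-\delta|z_0|^2}
\le\Big(\frac6\tau\Big)^{2p}\int e^{\lambda Z(z)+\lambda Z'(z)+\tau\lambda\,\Xi^*K_z\Xi
-(\lambda\eta-2\tau)\psi_z}\,\nu(dz).
\end{equation}
The measure $\nu$ and the matrices $K_z$ are deterministic. If $K^1_z$ and $K_z^2$ are the diagonal
blocks of $K_z$, then $\Xi^*K_z\Xi\le2\xi^*K^1_z\xi+2\xi'^*K^2_z\xi'$. Each block has norm at
most $1$ and trace at most $p$.

Use H\"older's inequality for the four quadratic forms, and apply Lemma \ref{hw} to each of them.
For $\xi'$ this is done conditionally on $\F_n$. The vectors are real, so each Hermitian matrix may
be replaced by its real part. We obtain an absolute constant $C_3\ge1$ such that, for
$0<\lambda\le1/C_3$,
\[
\E e^{\lambda Z(z)+\lambda Z'(z)+\tau\lambda\,\Xi^*K_z\Xi}\le e^{C_3\lambda^2\psi_z+C_3p}.
\]
Choose $\lambda=\eta/(2C_3)$ and $\tau=\lambda\eta/4$. The right side of (\ref{mixed}) then has
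expectation at most $C^p$. Take conditional expectations given $\F_n$ in (\ref{mixed}); by
Jensen's inequality, $Z'(z_0)$ may be removed from the left side. Now take the supremum over $z_0$,
take expectations, and let $\delta\downarrow0$. By monotone convergence,
\begin{equation}\label{expo}
\E\exp\Big\{\lambda\sup_z\big(Z(z)-\eta\psi_z\big)\Big\}\le C^p .
\end{equation}

Let $v$ be real and $M=M_v$, $W=W_v$. Since $(\ve,M\ve)\in G_v$,
\[
\xi^T\Delta_v\xi\le|a\ve-M\ve|^2-a^2|\ve|^2=|M\ve|^2-2a\,\ve^TM\ve .
\]
By (\ref{proj}) and $\kappa I\preceq\Sigma\preceq I$,
\[
\tr(\Delta_v\Gamma)\ge(\kappa-a^2)\psi(M)-2a\tr(\Sigma WM).
\]
Apply Markov's inequality to (\ref{expo}) for both signs of $a$. If $C_0$ is large enough, then
with probability at least $1-e^{-u}$, for all $M=M_v$,
\begin{equation}\label{offset}
\sqrt\kappa\,\big|\ve^TM\ve-\tr(\Sigma WM)\big|+\frac\kappa2\,\psi(M)\le|M\ve|^2+\frac{\kappa k}8 .
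\end{equation}

On this event, consider any $v$ with $|M\ve|^2\le\kappa k/8$. Then $\psi(M)\le k/2$. Hence
$s_i\le1$ for $i>k$, and $\|M_{>k}\|_2^2\le2\psi(M)\le k$. The nuclear norm of $WM-M_{>k}$ is
\[
\sum_{i\le k}\frac{s_i}{1+s_i^2}+\sum_{i>k}\frac{s_i^3}{1+s_i^2}\le\frac k2+\psi(M)\le k .
\]
So (\ref{offset}) gives $|\ve^TM\ve-\tr(\Sigma M_{>k})|\le5k/4$. By homogeneity, for every $v$,
including those with $M\ve=0$,
\begin{equation}\label{lin}
\|M_{>k}\|_2\le\sqrt{8/\kappa}\,|M\ve|,\qquad
\big|\ve^TM\ve-\tr(\Sigma M_{>k})\big|\le\tfrac54\sqrt{8k/\kappa}\,|M\ve| .
\end{equation}

For general $\mu_v$, let $\ve_0$ be a random sign independent of $\F_n$. Apply (\ref{lin}) to
\[
\hat\ve=\ve_0\begin{pmatrix}1\\\ve\end{pmatrix},\qquad
\hat M=\begin{pmatrix}0&0\\\mu_v&M_v\end{pmatrix}.
\]
The sequence $\hat\ve$ satisfies (\ref{A}), with variance matrix $1\oplus\Sigma$. Moreover
$|\hat M\hat\ve|^2=v^TVv$ and $\hat\ve^T\hat M\hat\ve=v^TS$. As $M=M_v$ is a submatrix of $\hat M$, we
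have $\|M_{>k}\|_2\le\|\hat M_{>k}\|_2$, which proves (\ref{m1}). The matrix
$\hat M_{>k}-(0\oplus M_{>k})$ has rank at most $2k+1\le3k$. Its nuclear norm is therefore at most
$2\sqrt{3k}\,\|\hat M_{>k}\|_2$. Since $(\frac54+2\sqrt3)\sqrt8<14$, this proves (\ref{m2}). \qed

\section{Proof of Theorem \ref{char} and its corollary}\label{s5}

\noindent\emph{Proof of Theorem \ref{char}.} We have $M_{>k}=\Pi M$, where $\Pi$ annihilates the
first $\min(k,n)$ left singular vectors. Hence $|\tr(\Sigma M_{>k})|\le\beta_k\|M_{>k}\|_2$, and
(i) follows from (\ref{m1}) and (\ref{m2}).

For (ii), suppose first that $\beta_k>0$. Choose $R=\Pi M_v$ with $\|R\|_2=1$ and
$|\tr(\Sigma R)|\ge\beta_k/2$. Add as regressors a basis of a $(k+1)$-dimensional space $E$ containing
$\ker\Pi$ and $\mu_v$. The enlarged design spans both $E$ and $R\ve$. Let $P_E$ be the projection onto $E$.
By Lemma \ref{hw} and Markov's inequality, for $k\ge C$ the bounds
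\[
|P_E\ve|^2\ge\kappa k/2,\qquad|\ve^TR\ve-\tr(\Sigma R)|\le C,\qquad|R\ve|\le C
\]
hold together with probability at least $1/2$. On this event, $Q'\ge\kappa k/2$ and
$\sqrt{Q'}\ge\beta_k/(2C)-1$. Hence $Q'\ge c(k+\beta_k^2)$. If $\beta_k=0$, any $E$ of dimension $k+1$
will do. \qed

\medskip
\noindent\emph{Proof of Corollary \ref{cor}.} Take $\Pi$ and $M=M_v$ with $\Pi M\ne0$, and scale $v$ so that
$\|\Pi M\|_2^2=k$. Since $s_{k+i}(M)\le s_i(\Pi M)$, we have $\psi(M)\le2k$. For real $t$ with $|t|\ge1$,
put $T=I-tM\Sigma$. Causality gives $\det T=1$.

By Fischer's inequality, $\det TT^T$ is at most the product of the determinants of the
compressions of $TT^T$ to the range and to the kernel of $\Pi$. On the range, use
$\log\det A\le\tr(A-I)$. On the kernel, use $TT^T\preceq2t^2(I+MM^T)$. We get
\[
0\le-2t\tr(\Sigma\Pi M)+t^2k+k\log(2t^2)+\ell(M)\le-2t\tr(\Sigma\Pi M)+2t^2k+\Lambda_{2k}.
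\]
We may assume $\Lambda_{2k}<\infty$. Take $t^2=\max(1,\Lambda_{2k}/2k)$, with either sign of $t$. Then
$|\tr(\Sigma\Pi M)|\le2|t|k$, so $\beta_k^2\le4t^2k$. The tail bound follows from
Theorem \ref{char}(i). \qed

\section{Proof of Theorems \ref{ar}--\ref{tv}}\label{s6}
In model (\ref{reg}), let $\ve\in\R^{nm}$ list the coordinates of the $\xi_t$. The vector
$y_v=(v^T\phi_t)_t$ is the sum of a deterministic vector and $N_v\ve$, with $N_v\in\R^{n\times nm}$. The design
$v\mapsto y_v\otimes e$ in $\R^{nm}$ is causal and has the same statistic $Q$. Its matrices have the
same nonzero singular values as the $N_v$. So Corollary \ref{cor} applies, with $\Lambda$ computed from
the $N_v$. We take $k=\lceil C_0(p+u)\rceil$.

The conditional mean of $e^{(e^T\xi_t)^2/4}$, given the past before time $t$, is at most $\sqrt2$.
Hence, with probability at least $1-e^{-u}$,
\begin{equation}\label{triv}
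Q\le\sum_t(e^T\xi_t)^2\le2n+4u .
\end{equation}
Below, $L$ is the $n\times n$ lower shift matrix.

\medskip
\noindent\emph{Proof of Theorem \ref{ar}.} By (\ref{triv}), we may assume $n\ge16(k+d)$. It suffices
to show that $\Lambda_{2k}\le Cd(k+d)+2nh$.

Fix $v$ with $\psi(N_v)\le2k$. Let $b=(b_1,\dots,b_m)$ be the row polynomial $\sum_jv^TB_jz^j$. Up to the order of
the columns,
\[
N=N_v=a(L)^{-1}b(L),\qquad b(L)=[b_1(L),\dots,b_m(L)].
\]
Put $\rho=|b|^2/|a|^2$ on the unit circle. Integrals and lengths refer to normalized arc measure.

First we pass from $N$ to $\rho$. Let $U$ be the unitary matrix obtained by placing a number
$\alpha$ with $|\alpha|=1$ in the upper right corner of $L$. Its eigenvalues are the $n$-th roots $z_j$ of
$\alpha$. Choose $\alpha$ so that no $z_j$ is a zero of $a$. The matrix
\[
a(U)N-b(U)=(a(U)-a(L))N+b(L)-b(U)
\]
vanishes outside its first $d$ rows. So $N$ differs by a matrix of rank at most $d$ from
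$a(U)^{-1}b(U)$, whose squared singular values are the $\rho(z_j)$. Such a perturbation changes $\psi$
by at most $d$. Each set $\{|b|^2>s|a|^2\}$ is a union of at most $d$ arcs, and an arc of length $x$
contains at least $nx-1$ of the points $z_j$. Integration over the levels gives
\begin{equation}\label{sym}
n\int\frac\rho{1+\rho}\le\sum_j\frac{\rho(z_j)}{1+\rho(z_j)}+d\le2k+2d\le\frac n8 .
\end{equation}

Next we bound $\ell(N)$. For $\delta>0$, the Fej\'er--Riesz theorem gives a polynomial $r$ without
zeros in the closed disc such that $|r|^2=|a|^2+|b|^2+\delta$ on the circle. The row $(a,b)/r$ is
analytic and has norm at most $1$. Its Toeplitz section $r(L)^{-1}[a(L),b(L)]$ is therefore a contraction.
As $\det a(L)=1$, it follows that $\det(I+NN^T)\le|r(0)|^{2n}$. Use Jensen's formula and let
$\delta\downarrow0$:
\begin{equation}\label{szego}
\ell(N)\le n\int\log(|a|^2+|b|^2)=n\int\log(1+\rho)+2nh .
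\end{equation}

Finally, let $\varphi=\log(1+\rho)$. By the Fej\'er--Riesz theorem again, $\varphi$ is a constant plus at most
$2d$ terms $\pm2\log|z-\zeta|$. These terms have bounded mean oscillation, uniformly in $\zeta\in\C$.
Indeed $\log|z-1|$ has bounded mean oscillation \cite[Chapter VI]{Ga}, and $\log|z-\zeta|$ is a constant plus an
average of its rotations. So the mean oscillation of $\varphi$ on any arc is at most $Cd$.

Let $E=\{\rho>1\}$. By (\ref{sym}), $|E|\le2\int\rho/(1+\rho)\le1/4$. The maximal dyadic arcs $I$ with
$|E\cap I|>|I|/4$ cover almost all of $E$ and have total length at most $4|E|$. By maximality,
$|E\cap I|\le|I|/2$. Thus $\varphi\le\log2$ on at least half of each $I$, and the mean of $\varphi$ on $I$ is at
most $Cd$. Outside $E$ we have $\varphi\le2\rho/(1+\rho)$. Consequently
\[
\int\log(1+\rho)\le Cd\int\frac\rho{1+\rho}.
\]
Together with (\ref{sym}) and (\ref{szego}), this proves the claim. \qed

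\medskip
\noindent\emph{Proof of Theorem \ref{lower}.} Let $\mathcal S\subset\R^n$ be the span of the regressors, so
that $Q=|\ve|^2-\dist^2(\ve,\mathcal S)$. Let $U$ be the cyclic shift.

(i) Put $l=d-1$, which is even. Define a polynomial $P$ of degree $d$ by
\[
P(\cos\vartheta)=\cos l\vartheta+i\sin\vartheta\,\sin l\vartheta .
\]
Then $|P|\le1$ on $[-1,1]$, and $w\mapsto P(iw)$ has real coefficients. Let
$\gamma=\tan(\pi s/n)=\sinh\alpha$, so that $\alpha\ge\pi s/n$. Taking $\vartheta=\pi/2-i\alpha$ gives
\[
|P(i\gamma)|=\cosh l\alpha+\cosh\alpha\,\sinh l\alpha\ge e^{l\alpha}.
\]
Set
\[
g(z)=\frac1{P(i\gamma)}\,P\Big(i\gamma\,\frac{1+z}{1-z}\Big)=\frac{b(z)}{(1-z)^d}.
\]
Here $b$ is a real polynomial of degree at most $d$ with $b(0)=1$. For $z=e^{i\omega}$ the argument of $P$ is
$-\gamma\cot(\omega/2)$. Hence $|g(e^{i\omega})|\le e^{-l\alpha}$ for $2\pi s/n\le|\omega|\le\pi$.

Let $y=b(L)X$. Then $\ve-y$ is a combination of the $d$ lags, so it lies in $\mathcal S$. Let
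$y'=g(U)\ve$, with $g(1)$ interpreted as $0$. We have $(I-L)^dy=b(L)\ve$, while
$(I-U)^dy'-b(U)\ve$ is a constant vector. So the $d$-th difference of $y-y'$ is constant for $t>d$.
Thus $y-y'$ is a polynomial in $t$ of degree at most $d$, and it lies in $\mathcal S$. The Fourier components of $y'$
with frequencies $|j|<s$ also lie in $\mathcal S$. The remaining part of $y'$ has norm at most
$e^{-l\alpha}|\ve|$. This proves (i).

(ii) Take $g(z)=(1-z/\lambda)/(1-\lambda z)$, which has modulus $1/\lambda$ on the circle. Put $y=g(L)\ve$
and $y'=g(U)\ve$. Then $\ve-y$ is a multiple of $LX$. Also $(I-\lambda L)(y-y')$ vanishes for $t\ge2$, so
$y-y'$ is a multiple of $(\lambda^t)_t$. Hence $\dist(\ve,\mathcal S)\le|y'|=|\ve|/\lambda$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{tv}.} By (\ref{triv}), we may assume $n-1\ge8k$. We have
$N_vN_v^T=sK$ with $s=v_1^2|f|^2$. Here $K$ is the covariance matrix of $(X^0_0,\dots,X^0_{n-1})$, where
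$X^0_0=0$ and $X^0_t=a_tX^0_{t-1}+\gamma_t$ with independent standard normal $\gamma_t$.

The Kalman recursion for the signal $\sqrt s\,X^0_t$, observed in unit white noise, gives
\[
\ell(N_v)=\sum_{t=1}^{n-1}\log(1+\pi_t),\qquad
\pi_0=0,\quad r_t=\frac{\pi_t}{1+\pi_t},\quad\pi_t=a_t^2r_{t-1}+s .
\]
By induction $r_t\le\sqrt s$, because $(\sqrt s+s)/(1+\sqrt s+s)\le\sqrt s$. Put
$\dot\pi_t=s\,d\pi_t/ds$. A second induction gives $\dot\pi_t\ge\pi_t/2$:
\[
\dot\pi_t=\frac{a_t^2\dot\pi_{t-1}}{(1+\pi_{t-1})^2}+s
\ge\frac{a_t^2}2\,(r_{t-1}-r_{t-1}^2)+s\ge\frac{\pi_t}2 .
\]
Therefore
\[
\psi(N_v)=s\,\frac d{ds}\log\det(I+sK)=\sum_{t=1}^{n-1}\frac{\dot\pi_t}{1+\pi_t}\ge\frac12\sum_{t=1}^{n-1}r_t .
\]
If $s>1$, then $r_t>1/2$ for $t\ge1$, and $\psi(N_v)>(n-1)/4\ge2k$. If $s\le1$, then $\pi_t\le2$, so
$\log(1+\pi_t)\le3r_t$ and $\ell(N_v)\le6\psi(N_v)$. Hence $\Lambda_{2k}\le12k$, and
Corollary \ref{cor} completes the proof. \qed

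\end{document}
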